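# Seed Reuse in Stochastic Continuous Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic-Power-HOOT extends the analysis of continuous-action tree search from deterministic to stochastic Markov decision processes (MDPs). Its rate is $\mathcal O(n^{-\zeta})$, with an exponent that shrinks with the depth. We ask how much randomness must cost, and show that the answer depends on whether the planner reuses the simulator's random seeds.

Let the depth be $D$, the action dimension $m$, and the state space arbitrary. If the return for each fixed seed is $\beta$-Hölder in the actions, closed-loop planning to accuracy $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-\max\{2,mD/\beta\}})$ rollouts. This is the larger of the costs of estimating one mean and of planning in a deterministic system. For Lipschitz systems with $mD\ge3$, the stochastic and deterministic costs agree up to a constant factor.

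Seed reuse is necessary for these rates. For linear dynamics with random coefficients and quadratic rewards, our algorithm needs $\widetilde{\mathcal O}(\varepsilon^{-2})$ rollouts at every fixed depth. Every planner using the standard generative model needs $\Omega(\varepsilon^{-m(D-1)/2})$ queries, and each further use allowed per seed lowers this exponent by only $1/2$.

## 1 Introduction

Monte Carlo Tree Search (MCTS) with continuous actions must both search over actions and average over transitions. HOOT (Mansley et al., 2011) performs the search with a hierarchical bandit at each node. POLY-HOOT (Mao et al., 2020) adds a polynomial bonus and gives a convergence rate for deterministic transitions. Stochastic-Power-HOOT (Dam, 2025) adds a power mean backup and treats stochastic transitions on a finite state space. Its aim is to carry the deterministic guarantees over to noisy control systems.

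These results do not say whether the stochastic problem is as easy as the deterministic one. They come without lower bounds, and the exponent in Theorem 2 of Dam (2025) at least halves with each level of the tree.

All of these algorithms draw a fresh sample at every visit. A simulator, however, is usually a program with a random seed, and it can be rerun with the same seed and different actions. This technique, *common random numbers*, is a standard way to reduce variance. We show that it also changes the minimax exponent of closed-loop planning, by an amount that can grow linearly with the depth.

Our contributions are as follows.

- *A planner with an instance-dependent guarantee.* Seeded-Search shares one tree of seeds among all actions. Its cost is governed by the expected number of near-optimal cells of action sequences (Theorem 1).
- *Minimax rates.* For smooth systems, the costs of searching and averaging combine as a maximum (Theorem 2). For Lipschitz systems with $mD\ge3$, randomness costs only a constant factor (Theorem 3).
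- *A separation from the generative model.* No choice of bonus or backup attains these rates from fresh samples. Using each seed a few times does not suffice either (Theorem 4).

| Return as a function of the actions | Seeds reused (tight) | Fresh seeds (lower bound) |
|---|---|---|
| $\beta$-Hölder | $\max\{2,\ mD/\beta\}$ | $\max\{2+mD/\beta,\ m(D-1)/2\}$ |
| Lipschitz, integer near-optimality dimension $d$ | $\max\{2,\ dD\}$ | $2+dD$ |
| Linear-quadratic | $2$ | $m(D-1)/2$ |
| Lipschitz in mean, jumps allowed | $mD+1$ | $mD+2$ |

**Table 1.** The exponent $c$ in the cost $\varepsilon^{-c}$. The corresponding convergence exponent is $\zeta=1/c$.

## 2 Related Works

Sparse sampling (Kearns et al., 2002) plans at a cost independent of the state space. Near-optimality dimension comes from hierarchical optimization (Bubeck et al., 2011; Munos, 2011). Belomestny (2026) finds exact exponents for discounted problems with finitely many actions and regular transitions on a cube, without coupled samples.

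Common random numbers are classical in simulation (Glasserman and Yao, 1992). PEGASUS (Ng and Jordan, 2000) and DESPOT (Somani et al., 2013) fix seeds, with guarantees that depend on a policy class or on the size of a policy. Veness et al. (2011) use them for variance reduction in MCTS. Scenario trees in stochastic programming also share randomness among actions, and their standard analysis needs about $\varepsilon^{-2D}$ scenarios (Shapiro, 2006). In convex zeroth-order optimization, two evaluations per seed already give the $n^{-1/2}$ rate of gradient methods (Duchi et al., 2015). Theorem 4 shows that planning behaves differently.

The closest upper bounds come from multilevel Monte Carlo. Heinrich (1998) and Heinrich and Sindambiwe (1999) evaluate many seeds on coarse parameter grids and few seeds on fine grids. Their method gives the case $D=1$ of our Hölder upper bound. Recursive multilevel estimators have been developed for finite-action Bellman equations (Beck et al., 2025), nested expectations (Syed and Wang, 2023; Şen et al., 2026), and entropy-regularized MDPs (Meunier et al., 2025). We combine these two ideas across nested maximizations over continuous actions.

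Our main lower bound hides an oscillation along one direction of a distribution. Related constructions appear in tomography (Logan, 1975) and in statistical query lower bounds (Diakonikolas et al., 2017).

## 3 Setup and Notations

The action space is $A=[-1,1]^m$, and the state space is any standard Borel space. Starting from $s_0$, the simulator computes
$$(s_t,r_t)=F_t(s_{t-1},a_t,\omega_t),\qquad t=1,\dots,D,$$
where the *seeds* $\omega_t$ are independent. With a leaf evaluation $V_0$, the return is
$$f(a,\omega)=\sum_{t=1}^D\gamma^{t-1}r_t+\gamma^DV_0(s_D),\qquad a\in A^D.$$
We rescale so that $f\in[0,1]$. The randomness of a playout policy can be included in $\omega_D$.

A planner may request new seeds. It receives only their names and cannot read them. A *rollout* runs the simulator on chosen actions and named seeds. Our planners use only the resulting number $f(a,\omega)$. Our lower bounds also allow the planner to see states and to query any $F_t$ at any state-action pair.

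A planner has *reuse $R$* if it applies each seed to at most $R$ distinct state-action pairs. Reuse $1$ is the standard generative model. For a class $\mathcal F$ of systems, $n_R(\mathcal F,\varepsilon)$ is the least query budget with which such a planner estimates the optimal root value within $\varepsilon$, with probability at least $3/4$, on every system in $\mathcal F$.

We write $\varepsilon_j=2^{-j}$. Asymptotic notation treats $m$, $D$ and the class parameters as fixed, except in Corollary 1. A tilde hides powers of $\log(1/\varepsilon)$.

## 4 Background material

**Values on histories.** A history of length $t$ is $h=(a_1,\omega_1,\dots,a_t,\omega_t)$. Set $V(h)=f(a,\omega)$ at length $D$. At smaller lengths, set
$$Q(h,a)=\mathbb E\,V(h,a,\omega_{t+1}),\qquad V(h)=\sup_{a\in A}Q(h,a),\qquad \Delta(h,a)=V(h)-Q(h,a).$$
By induction, $V(h)$ is the reward already collected plus the discounted optimal value of the current state. Hence $V^\star:=V(\emptyset)$ is the depth-$D$ value $\widetilde V(s_0)$ studied by Dam (2025). Equivalently, it is the supremum of $\mathbb Ef(a,\omega)$ over *non-anticipating* sequences, in which $a_t$ depends only on $\omega_1,\dots,\omega_{t-1}$.

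For a finite grid $\bar A\subset A$, we write $\bar V,\bar Q$ for the values when all actions are restricted to $\bar A$.

**Median of means.** Split independent samples into an odd number $g$ of equal groups, and take the median of the group means. If each group mean misses a given interval with probability at most $1/16$, the median misses it with probability at most $2^g16^{-g/2}=2^{-g}$.

## 5 Seeded-Search

### 5.1 Algorithm Overview

Each recursive call has a *level* $l$, which sets its accuracy to about $\varepsilon_l$, and a *label* $v$, which selects its seeds. Labels never contain actions, so calls with different actions see the same seeds. At a leaf of level $l$, the return is replaced by a surrogate $f_l$. One small batch of rollouts builds this surrogate on a whole cell of action sequences.

Given a top level $L\ge1$ and a grid $\bar A$, let $g$ be the least odd integer with $2^g\ge2DL^24^L|\bar A|^{2D+1}$, and put
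$$M=(56DL)^2,\qquad \Lambda=2gML,\qquad \delta=L^2|\bar A|\,2^{-g}\le\frac{\varepsilon_L^2}{2D|\bar A|^{2D}}.\tag{1}$$
Each tuple $(v,k,j,i)$ has its own independent seed $\omega_{v,k,j,i}$, requested on first use and then stored.

**Algorithm 1:** $\mathrm{Value}(h,l,v)$

1. If $l=0$, return $0$.
2. If $h$ has length $D$, return $f_l(h)$. Perform rollouts only if the surrogate on this cell is not yet stored under the label $v$.
3. Make all of $\bar A$ active. For phases $k=1,\dots,l$:
   - For each active $a$, each $j\le k$ and each $i\le gM4^{k-j}$, put $h'=(h,a,\omega_{v,k,j,i})$ and
   $$Y_{j,i}=\mathrm{Value}\big(h',j,(v,k,j,i,+)\big)-\mathrm{Value}\big(h',j-1,(v,k,j,i,-)\big).$$
   - Let $\widehat Q_k(a)$ be the sum over $j=1,\dots,k$ of the medians of means of $(Y_{j,i})_i$, each with $g$ groups.
   - *Prune:* deactivate every action whose estimate is more than $4\varepsilon_k$ below the best active estimate.
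4. Return the largest active $\widehat Q_l(a)$, clipped to $[0,1]$.

Seeded-Search calls $\mathrm{Value}(\emptyset,L,\emptyset)$. It outputs the result $\widehat V$ and the maximizing root action $\widehat a$.

### 5.2 Value Backup and Exploration Strategy

The backup is the maximum, that is, the power mean of order $\infty$. It is taken after averaging over the next seed, so sharing seeds gives the controller no foresight. Most leaf labels have a low level, where there are few cells to evaluate. Only a few labels require a fine search.

## 6 Theoretical analysis

### 6.1 Theoretical Analysis Framework

**Assumption 1 (Local surrogates).** For each $j\ge1$ there are a finite partition $\mathcal C_j$ of $A^D$ and a function $f_j$ with values in $[0,1]$ such that $|f_j-f|\le\varepsilon_j$. On any one cell, $f_j(\cdot,\omega)$ can be computed from $q$ rollouts with the seeds $\omega$.

**Assumption 2 (Action grid).** There is a rounding map $A\to\bar A$, equal to the identity on $\bar A$, such that rounding all $D$ actions changes $f$ by at most $\varepsilon_L$.

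**Definition 1 (Near-optimal cells).** Let $\mathcal N_j(\omega)$ be the number of cells of $\mathcal C_j$ containing some $a\in\bar A^D$ with
$$\Delta\big((a_1,\omega_1,\dots,a_{t-1},\omega_{t-1}),a_t\big)\le18\,\varepsilon_j\qquad\text{for all }t\le D.$$

For a deterministic system, this is the kind of count that governs optimistic optimization (Munos, 2011). We apply the framework to four classes, none of which requires regularity in the seed.

- **$\mathcal H_\beta$ (Hölder).** For every $\omega$, the partial derivatives of $f(\cdot,\omega)$ of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $B$. Those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$ in the sup norm. Thus $\mathcal H_1$ is the $B$-Lipschitz class.
- **$\mathcal Z_d$ (near-optimality dimension $d$).** The system is in $\mathcal H_1$. When $A$ is split into $\lceil2B/\varepsilon_j\rceil^m$ equal cubes, the set $\{a:\Delta(h,a)\le20\varepsilon_j\}$ meets at most $C_0\varepsilon_j^{-d}$ of them, for all $h$ and $j$.
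- **$\mathcal{LQ}$ (linear-quadratic).** States are vectors of any dimension. For each seed, transitions are affine in the state and action. Rewards and $V_0$ are polynomials of degree at most two, not necessarily concave.
- **$\mathcal J$ (Lipschitz in mean).** We have $\mathbb E|f(a,\omega)-f(a',\omega)|\le B\eta$ whenever $a,a'$ are non-anticipating and $\|a-a'\|_\infty\le\eta$.

By the chain rule, transitions, rewards and leaf values with uniformly bounded derivatives give a Hölder return. The class $\mathcal J$ allows discontinuous simulators. For example, it contains finite-state MDPs whose rewards and transition probabilities are Lipschitz in the action, simulated by inverse transform sampling.

### 6.2 Monte Carlo Tree Search Analysis

**Theorem 1 (Convergence of Seeded-Search).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$|\widehat V-V^\star|\le3\varepsilon_L\qquad\text{and}\qquad\Delta(\emptyset,\widehat a)\le6\varepsilon_L.$$
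*The expected number of rollouts is at most*
$$2q\,\Lambda^D\sum_{j=1}^L4^{L-j}\,\mathbb E\,\mathcal N_j.\tag{2}$$

Since $\delta\le\varepsilon_L$, the expected value error and the expected simple regret are also $\mathcal O(\varepsilon_L)$. In all our applications, $\Lambda$ is polylogarithmic in $1/\varepsilon_L$. The first term of the sum is the cost of estimating a mean, and the last is the cost of one search at full accuracy.

**Theorem 2 (Minimax rates with seed reuse).**

1. $n_\infty(\mathcal H_\beta,\varepsilon)=\widetilde\Theta(\varepsilon^{-\max\{2,mD/\beta\}})$ *for every $\beta>0$.*
2. $n_\infty(\mathcal Z_d,\varepsilon)=\widetilde{\mathcal O}(\varepsilon^{-\max\{2,dD\}})$. *This is tight for integers $0\le d\le m$ and sufficiently large $C_0$.*
3. $n_\infty(\mathcal{LQ},\varepsilon)=\widetilde\Theta(\varepsilon^{-2})$.
4. $n_\infty(\mathcal J,\varepsilon)=\widetilde\Theta(\varepsilon^{-(mD+1)})$.

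*The lower bounds $\Omega(\varepsilon^{-mD/\beta})$ and $\Omega(\varepsilon^{-dD})$ already hold for deterministic systems.*

**Theorem 3 (Randomness costs a constant factor).** *If $mD\ge3$, then $n_\infty(\mathcal H_1,\varepsilon)=\Theta(\varepsilon^{-mD})$. This is also the order of the cost for the deterministic systems in $\mathcal H_1$.*

**Remark 1 (Comparison with Stochastic-Power-HOOT).** Part 2 of Theorem 2 gives $\zeta=\min\{1/2,1/(dD)\}$, whereas the exponent of Dam (2025) decreases geometrically in $D$. The hypotheses differ. We allow arbitrary state spaces, but we require seed access and regularity of the simulator, not only of $Q$.

### 6.3 Planning with Limited Seed Reuse

With fresh seeds, the usual bandit construction multiplies the search cost by $\varepsilon^{-2}$ (Lemma 3). The next theorem shows that the loss can be much larger.

**Theorem 4 (Seed reuse is necessary).** *Let $D\ge2$, $N=m(D-1)$, $1\le R\le N$ and $\varepsilon\le(144N^3)^{-2}$. Then*
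$$n_R(\mathcal{LQ},\varepsilon)\ \ge\ \frac14\,N^{-(R-1)/2}\left(\frac1{144N^3\sqrt\varepsilon}\right)^{N-R+1}.$$
*This holds even when the rewards are known. For sufficiently small $\varepsilon$, it also holds for finding an $\varepsilon$-optimal root action with probability $3/4$. Up to a constant factor, the same bounds hold for every class $\mathcal H_\beta$.*

*Proof Sketch.* The first $D-1$ actions choose a linear projection of a random vector, and the last action earns its absolute value. We perturb the law of the vector at frequency $\lambda$ along one hidden direction. This raises the optimal value by order $\lambda^{-2}$. The perturbation cancels in every set of projections whose span is much further than $1/\lambda$ from that direction. Appendix E gives the proof.

For example, take $m=17$, the action dimension of the Humanoid task in Dam (2025), and $D=3$. On $\mathcal{LQ}$, seed reuse gives the rate $n^{-1/2}$ up to logarithms. No planner using fresh samples can guarantee better than $n^{-1/17}$.

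**Corollary 1 (Infinite horizon).** *Fix $m$, $R$ and $\gamma\in(0,1)$. Consider discounted, time-varying linear-quadratic systems with rewards in $[0,1]$ on reachable states. With unrestricted reuse, $\varepsilon^{-\mathcal O(\log\log(1/\varepsilon))}$ queries suffice. With reuse $R$, $\varepsilon^{-\Omega(\log(1/\varepsilon))}$ queries are necessary.*

**Remark 2 (Sharpness).** For $\mathcal{LQ}$, and for $\mathcal H_\beta$ with $\beta\ge2$, fresh seeds achieve $\widetilde{\mathcal O}(\varepsilon^{-2-mD/2})$ (Appendix E). So for $R=1$, the exponent in Theorem 4 is correct up to an additive term independent of the depth.

## 7 Conclusion

For smooth simulators whose seeds can be reused, stochastic continuous planning has the deterministic convergence exponent, capped at $1/2$. The generative model cannot attain this exponent, and the gap can grow linearly with the depth.

Our results count simulator calls. Seeded-Search may perform many more table look-ups than rollouts, and its overhead $\Lambda^D$ is exponential in the depth. We have not evaluated it experimentally, and we have not determined the exact fresh-seed exponent for $\beta>2$.

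## A Outline

Appendix B contains the supporting lemmas. Appendix C proves Theorems 1 and 2, and Appendix D proves Theorem 3. Appendix E proves Theorem 4, Corollary 1 and Remark 2.

## B Supporting Lemmas

For the analysis, define $\widehat Q_k(a)$ by the formula in Algorithm 1 for every $a\in\bar A$, whether or not it is active. Storing surrogates affects the cost but not the values.

**Lemma 1 (Accuracy).** *Let $\kappa\ge1$ be a function on histories with actions in $\bar A$. Assume that $|f_j-f|\le\kappa\varepsilon_j$ at length $D$ for all $j\le L$, and that $\mathbb E\,\kappa(h,a,\omega)^2\le\kappa(h)^2$ at smaller lengths. Suppose that $\kappa\equiv1$ or that pruning is switched off. Put $e_t=2-t/D$.*

*Fix $h$ of length $t$ and $l\le L$. With probability at least $1-\delta$,*
$$|\mathrm{Value}(h,l,v)-\bar V(h)|\le e_t\kappa(h)\varepsilon_l,$$
*and, if $t<D$,*
$$|\widehat Q_k(a)-\bar Q(h,a)|\le e_t\kappa(h)\varepsilon_k\qquad\text{for all }1\le k\le l,\ a\in\bar A.\tag{3}$$

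*Proof.* The cases $l=0$ and $t=D$ are immediate. We use backward induction on $t$. Fix $a$ and $j\le k$, and write $\kappa=\kappa(h)$.

The variables $(Y_{j,i})_i$ use disjoint sets of seeds, so they are independent and identically distributed. Also $|Y_{j,i}|\le1$. Given $h'$, the induction hypothesis shows that, outside probability $2\delta$,
$$|Y_{j,i}|\le2\kappa(h')(\varepsilon_j+\varepsilon_{j-1})=6\kappa(h')\varepsilon_j.$$
Hence $\mathbb EY_{j,i}^2\le36\kappa^2\varepsilon_j^2+2\delta\le49\kappa^2\varepsilon_j^2$.

A group has $M4^{k-j}$ samples, so its mean has variance at most $49\kappa^2\varepsilon_k^2/M$. By Chebyshev's inequality, it deviates from $\mathbb EY_{j,1}$ by more than $\kappa\varepsilon_k/(2DL)$ with probability at most $1/16$. The median of means does so with probability at most $2^{-g}$.

The law of a call depends only on its history and level. The expectations therefore telescope:
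$$\sum_{j\le k}\mathbb EY_{j,1}=\mathbb E\,\mathrm{Value}(h',k,\cdot).$$
By induction, Jensen's inequality and (1), this differs from $\bar Q(h,a)$ by at most
$$e_{t+1}\varepsilon_k\,\mathbb E\kappa(h')+\delta\le\Big(e_{t+1}+\frac1{2D}\Big)\kappa\varepsilon_k.$$
Add the at most $L$ sampling errors and take a union bound over $(a,k,j)$. This proves (3) outside probability $|\bar A|L^22^{-g}=\delta$. No independence between actions is used.

If $\kappa\equiv1$ and (3) holds, all errors in phase $k$ are at most $2\varepsilon_k$, so a maximizer of $\bar Q(h,\cdot)$ is never pruned. The bound on the output follows from (3) with $k=l$. ∎

**Lemma 2 (Number of labels).** *There are at most $\Lambda^D4^{L-j}$ labels of depth $D$ and level $j\ge1$.*

*Proof.* The number of children of level $j$ of a label of level $l$ is at most
$$gM\Big(\sum_{k=j}^l4^{k-j}+\sum_{k=j+1}^l4^{k-j-1}\Big)\le2gM4^{l-j}.$$
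Multiply along a sequence of levels from $L$ to $j$. There are at most $L^D$ such sequences. ∎

**Attribution Note.** The next lemma is the standard hidden-bump argument for continuum-armed bandits (see Bubeck et al., 2011), adapted to our classes.

**Lemma 3 (Hidden bumps).**

1. *Each of the four classes has $n_\infty=\Omega(\varepsilon^{-2})$.*
2. *Deterministic systems in $\mathcal H_\beta$ need $\Omega(\varepsilon^{-mD/\beta})$ queries, and $n_1(\mathcal H_\beta,\varepsilon)=\Omega(\varepsilon^{-2-mD/\beta})$. The same holds for $\mathcal Z_d$ with $dD$ in place of $mD/\beta$.*
3. $n_\infty(\mathcal J,\varepsilon)=\Omega(\varepsilon^{-mD-1})$.

*For $\mathcal Z_d$, we assume that $0\le d\le m$ is an integer and $C_0$ is large enough.*

*Proof.* Each system below stores the actions in its state and pays $f$ at the last step. The seed $u=\omega_D$ is uniform on $[0,1]$. If two systems have values more than $2\varepsilon$ apart, the laws of a successful planner's transcript have total variation distance at least $1/2$.

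For part 1, take $f=\mathbf 1\{u<1/2\}$ and $f=\mathbf 1\{u<1/2+3\varepsilon\}$. Each new seed gives one Bernoulli sample, and reusing it gives nothing more.

Next choose $K\asymp\varepsilon^{-mD/\beta}$ nonnegative bumps $b_1,\dots,b_K\in\mathcal H_\beta$, with disjoint supports and height $13\varepsilon$. Let $i$ be uniform on $\{1,\dots,K\}$.

- Compare $f=0$ with $f=b_i(a)$. The transcripts agree until a query enters the support of $b_i$, so their average distance is at most $n/K$.
- Compare $f=u$ with $f=u+b_i(a)u(1-u)$. The second return has density $1+\mathcal O(b_i(a))$ on $[0,1]$. With fresh seeds, the chain rule bounds the average Kullback–Leibler divergence by $\mathcal O(n\varepsilon^2/K)$. Pinsker's inequality gives $n=\Omega(K\varepsilon^{-2})$.
- For $\beta=1$, compare $f=0$ with $f=\mathbf 1\{u<b_i(a)\}$. The latter is in $\mathcal J$, since non-anticipating actions are independent of $u$. A union bound along the all-zero transcript gives average distance at most $13\varepsilon n/K$, whatever the reuse.

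For $\mathcal Z_d$, split $a_t=(a_t',a_t'')$ with $a_t'\in[-1,1]^d$. Let $f'$ be one of the Lipschitz systems above in the variables $a'$, and set
$$f=\frac12\Big(f'+1-\frac{\min\{1,B\}}D\sum_t\|a_t''\|_\infty\Big).$$
A gap of at most $20\varepsilon_j$ forces $\|a_t''\|_\infty=\mathcal O(\varepsilon_j)$. Thus $f\in\mathcal Z_d$ for large $C_0$, and its value determines that of $f'$. ∎

**Lemma 4 (An oscillating spline).** *For every $N\ge1$ there are functions $\Phi$ and $\phi=\Phi^{(2N)}$, supported in $[-N-\frac12,N+\frac12]$, such that $\Phi^{(2N-1)}$ is Lipschitz and*
$$|\Phi|\le1,\qquad|\phi|\le1,\qquad\int\phi=0,\qquad\int|z|\phi(z)\,dz\ge\frac14.$$

*Proof.* Let $\chi=\mathbf 1_{[-1/2,1/2)}$ and $Tw(z)=2w(z)-w(z+1)-w(z-1)$. Put
$$\phi=-\binom{2N}N^{-1}T^N\chi=-\binom{2N}N^{-1}\sum_{|j|\le N}(-1)^j\binom{2N}{N+j}\chi(\cdot-j).$$
Then $|\phi|\le1$ and $\int\phi=0$. For $\Phi$, take the $(2N+1)$-fold convolution of $\chi$, multiplied by $(-1)^{N+1}\binom{2N}N^{-1}$.

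We have $\int|z|\chi(z-j)\,dz=|j|+\frac14\mathbf 1\{j=0\}$. On the integers, $T|\cdot|=-2\cdot\mathbf 1_{\{0\}}$. Therefore
$$\int|z|\phi(z)\,dz=2\binom{2N-2}{N-1}\binom{2N}N^{-1}-\frac14=\frac N{2N-1}-\frac14\ge\frac14.\qquad∎$$

## C Convergence of Seeded-Search

**Proof of Theorem 1.**

*Accuracy.* By Assumption 2 and backward induction, $V$ and $Q$ differ by at most $\varepsilon_L$ from $\bar V$ and $\bar Q$ at the rounded arguments. In particular, true gaps exceed grid gaps by at most $2\varepsilon_L$. Apply Lemma 1 at the root with $\kappa\equiv1$. The output is within $2\varepsilon_L$ of $\bar V(\emptyset)$, and $\widehat a$ has grid gap at most $4\varepsilon_L$. Both accuracy claims follow.

*Cost at one leaf label.* Fix a label $v$ of depth $D$ and level $j\ge1$. It determines a seed sequence $\omega$ with the correct product law. Each of its $D$ ancestors can be called with at most $|\bar A|^D$ action prefixes. The seeds below an ancestor are independent of the seeds in its history. By Lemma 1, (3) therefore holds at all these ancestors and for all prefixes, outside probability $D|\bar A|^D\delta$.

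On this event, an action active in phase $k\ge2$ survived phase $k-1$. Its grid gap is thus at most
$$4\varepsilon_{k-1}+2\cdot2\varepsilon_{k-1}=16\varepsilon_k.$$
The same bound is trivial for $k=1$. Every action in a sequence that reaches $v$ was active in a phase $k\ge j$, so its true gap is at most $18\varepsilon_j$. Hence at most $\mathcal N_j(\omega)$ cells are requested at $v$.

Off this event, at most $|\bar A|^D$ cells are requested. Also $\mathcal N_j\ge1$, as the grid-optimal sequence shows. By (1), the expected cost at $v$ is at most
$$q\big(\mathbb E\mathcal N_j+D|\bar A|^{2D}\delta\big)\le2q\,\mathbb E\mathcal N_j.$$
Summing over labels with Lemma 2 proves (2). ∎

**Proof of Theorem 2.** Lemma 3 gives all the lower bounds.

In parts 1–3, take the least $L\ge1$ with $3\varepsilon_L\le\varepsilon$. The returns are uniformly Hölder, so a uniform grid satisfies Assumption 2 with $\log|\bar A|=\mathcal O(L)$. For $\mathcal{LQ}$ this holds because a quadratic with values in $[0,1]$ on the cube has partial derivatives bounded by $2$.

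If $\mathcal N_j=\mathcal O(\varepsilon_j^{-c})$, then (2) is $\widetilde{\mathcal O}(\varepsilon^{-\max\{2,c\}})$. Stopping at eight times (2) gives a hard budget, with total failure probability at most $1/8+\delta\le1/4$. It remains to find the surrogates and the exponent $c$.

*Part 1.* Split $A^D$ into cubes of side proportional to $\varepsilon_j^{1/\beta}$. On each cube, use tensor Lagrange interpolation of degree $\lceil\beta\rceil-1$, clipped to $[0,1]$. It reproduces the Taylor polynomial and has a bounded Lebesgue constant. Its error is therefore at most $\varepsilon_j$ for a suitable proportionality constant. Here $q=\lceil\beta\rceil^{mD}$ and $\mathcal N_j\le|\mathcal C_j|=\mathcal O(\varepsilon_j^{-mD/\beta})$.

*Part 2.* Use products of the cubes that define $\mathcal Z_d$, and let $f_j$ be the return at the cell's center. Replacing past actions by their centers changes $V$ and $Q$ by at most $\varepsilon_j$. Thus, in a sequence counted by Definition 1, $a_t$ has gap at most $20\varepsilon_j$ at the centered history. Given $\omega$ and the first $t-1$ cubes, there are at most $C_0\varepsilon_j^{-d}$ choices for the next cube. Hence $\mathcal N_j\le C_0^D\varepsilon_j^{-dD}$.

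*Part 3.* For fixed seeds, $f$ is a quadratic polynomial in $mD$ variables. It is determined by $q=\binom{mD+2}2$ rollouts. Use one cell and $f_j=f$, so that $c=0$.

*Part 4.* We use Lemmas 1 and 2 directly, with pruning off. Take a uniform grid $\bar A$ with rounding error at most $\varepsilon/B$. Rounding preserves non-anticipation, so $|\bar V(\emptyset)-V^\star|\le\varepsilon$.

If $\varepsilon_j^2>\varepsilon$, let $f_j$ be $f$ with the actions rounded to a uniform grid of error at most $\varepsilon_j^2/B$. Otherwise let $f_j=f$. Since $|f_j-f|\le1$, every non-anticipating sequence satisfies $\mathbb E(f_j-f)^2\le\varepsilon_j^2$. Define
$$\kappa^2=1+\sum_{j\le L}\frac{(f_j-f)^2}{\varepsilon_j^2}\quad\text{at length }D,\qquad\kappa(h)^2=\max_{a\in\bar A}\mathbb E\,\kappa(h,a,\omega)^2\quad\text{otherwise}.$$
The maxima are attained by a non-anticipating sequence, so $\kappa(\emptyset)^2\le L+1$. Choose the least $L$ with $2\sqrt{L+1}\,\varepsilon_L\le\varepsilon$. By Lemma 1, the total error is at most $2\varepsilon$ with probability at least $1-\delta$.

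A leaf label of level $j$ needs $\mathcal O(\max\{\varepsilon_j^2,\varepsilon\}^{-mD})$ rollouts. By Lemma 2, the total is at most a constant times
$$\Lambda^D\varepsilon_L^{-2}\sum_{j\le L}\varepsilon_j^2\max\{\varepsilon_j^2,\varepsilon\}^{-mD}\le\Lambda^DL\,\varepsilon_L^{-2}\varepsilon^{1-mD}=\widetilde{\mathcal O}(\varepsilon^{-mD-1}).$$
Replace $\varepsilon$ by $\varepsilon/2$ to finish. ∎

## D Removing the Logarithmic Factors

**Attribution Note.** The halving rule below is a variant of median elimination (Even-Dar et al., 2006).

**Proof of Theorem 3.** Lemma 3 gives the lower bound, already for deterministic systems. For the upper bound, let $A_l$ be the centers of the $2^{lm}$ dyadic cubes of $A$. We modify $\mathrm{Value}(h,l,v)$ for $l\ge1$.

At a leaf, return $f$ with all actions rounded to $A_l$, and store the result under $v$.

At an internal node, a *pull* of $a$ is the sum over $j\le l$ of the averages of $5^{l-j}$ independent differences $Y_{j,i}$. Start with the candidates $A_l$. In round $r=1,\dots,lm+1$, average $r^4$ new pulls of each candidate. Keep the better half after each round except the last, and return the last average. Labels record the round, the pull, $j$, $i$ and the sign, but not the action.

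*Accuracy.* We show by backward induction that the $L^2$ error relative to $V(h)$ is at most $C_t\varepsilon_l$ at length $t$. At the leaves, $C_D=\max\{1,B\}$ suffices.

By telescoping, the mean $\mu(a)$ of a pull is within $C_{t+1}\varepsilon_l$ of $Q(h,a)$. Its variance is at most
$$\sum_{j\le l}9C_{t+1}^2\varepsilon_j^2\,5^{j-l}\le45\,C_{t+1}^2\varepsilon_l^2=:\tau^2.$$
Condition on the candidates entering round $r$. The error $E(a)$ of each average has $L^2$ norm at most $\tau/r^2$. If the candidate $a^*$ with the largest mean is discarded, every retained $a$ satisfies
$$\mu(a^*)-\mu(a)\le|E(a^*)|+|E(a)|.$$
Average this over the retained half. The best mean drops by at most $|E(a^*)|$ plus twice the average of $|E|$ over all candidates. This has $L^2$ norm at most $3\tau/r^2$, whatever the dependence between actions.

The drops sum to at most $5\tau$, and the last average adds at most $\tau$. Restricting the current action to $A_l$ loses at most $B\varepsilon_l$. So $C_t=42C_{t+1}+B$ suffices. By Chebyshev's inequality, it is enough to take the least $L$ with $2C_0\varepsilon_L\le\varepsilon$, where $C_0$ is the constant obtained at the root.

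*Cost.* Put $c=mD$. The number of leaf labels with level $j$ and rounds $r_1,\dots,r_D$ is at most
$$(L-j+1)^D\,5^{L-j}\prod_t2r_t^4.$$
At most $X=2^{cL}\prod_t2^{1-r_t}$ action sequences reach each such label. They have at most $2^{cj}$ distinct roundings. Since $\min\{X,2^{cj}\}\le X^{0.1}2^{0.9cj}$, the total number of rollouts is at most
$$2^{cL}\sum_{i\ge0}(i+1)^D\big(5\cdot2^{-0.9c}\big)^i\Big(\sum_{r\ge1}2r^42^{(1-r)/10}\Big)^D.$$
Both series converge, because $2^{0.9c}\ge2^{2.7}>5$. The cost is $\mathcal O(2^{cL})=\mathcal O(\varepsilon^{-mD})$. ∎

## E Lower Bound for Limited Seed Reuse

**Proof of Theorem 4.** Put $\lambda=1/(9\sqrt\varepsilon)\ge16N^3$ and $k=N-R+1$. Take $\phi$ and $\Phi$ from Lemma 4. Both $\phi(\lambda z)$ and $\Phi(\lambda z)$ vanish for $|z|>1/2$.

**The reference system.** Let $w=1/(4N(N+1))$. Let $\xi\in\mathbb R^N$ have independent coordinates, each a sum of $2N+2$ independent uniform variables on $[-w/2,w/2]$. Write $\psi$ for the density of $\xi$ and $\sigma^2$ for the variance of a coordinate. Then $|\xi\cdot x|\le1/4$ for all $x\in[-1,1]^N$.

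The density of a coordinate is $C^{2N}$, and its $j$-th derivative has $L^1$ norm at most $(2/w)^j$ for $j\le2N$. Define
$$\Gamma=\sum_{i_1,\dots,i_{2N}}\big|\partial_{i_1}\cdots\partial_{i_{2N}}\psi\big|.$$
It vanishes wherever $\psi$ does. For every unit vector $u$,
$$|\partial_u^{2N}\psi|\le\Gamma,\qquad\int\Gamma\le(2N/w)^{2N}\le(16N^3)^{2N}.\tag{4}$$

Under the reference law $P_0$, let $\xi_0$ be uniform on $[-1,1]$ and independent of $\xi$. Only one seed matters, namely $\omega_{D-1}=(\xi_0,\xi)$. The state stores $x=(a_1,\dots,a_{D-1})\in[-1,1]^N$. Step $D-1$ also writes
$$y(x)=\xi_0+\xi\cdot x$$
into the state. The last step pays the return
$$f=\frac12+\frac14\Big(a_{D,1}\,y(x)-\frac{\sigma^2}2\|x\|_2^2\Big)\in[0,1].$$
This system is in $\mathcal{LQ}$. The vector $x$ is chosen before any randomness, and $a_D$ is chosen after $y$ is seen. Hence
$$V^\star=\frac12+\frac14\sup_x\Big(\mathbb E|y(x)|-\frac{\sigma^2}2\|x\|_2^2\Big).$$
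Under $P_0$ we have $\mathbb E|\xi_0+z|=(1+z^2)/2$ for $|z|\le1$. So every $x$ has the same value, and $V^\star=5/8$.

**The alternatives.** For $x^*\in[-1,1]^N$, change only the law of the seed:
$$\frac{dP_{x^*}}{dP_0}=1+\phi\big(\lambda y(x^*)\big).$$
Given $\xi$, the variable $y(x^*)$ is uniform under $P_0$ on an interval of length $2$ containing $[-1/2,1/2]$. By Lemma 4, $P_{x^*}$ is therefore a probability law. Choosing $x=x^*$ shows that its optimal value satisfies
$$V^\star\ge\frac58+\frac18\int|z|\phi(\lambda z)\,dz\ge\frac58+\frac1{32\lambda^2}>\frac58+2\varepsilon.\tag{5}$$

**The likelihood ratio.** Consider a planner with reuse $R$ and budget $n$. Only evaluations of step $D-1$ are informative. Number the seeds of that step in order of first use, and add unused seeds to make $n$ in all. Let $\mathcal T$ be the transcript, including the planner's own randomness.

Each evaluation reveals a linear functional of one seed. So $\mathcal T$ confines seed $i$ to an affine subspace $S_i\subset\mathbb R^{N+1}$. Under $P_0$, the seeds are independent given $\mathcal T$, and seed $i$ has its prior density restricted to $S_i$ and normalized. This follows by induction over the queries. The next query is determined by the transcript, and by Fubini's theorem its answer restricts one density to a slice.

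The likelihood ratio of the transcript is therefore $\prod_i(1+\eta_i)$, where
$$\eta_i=\mathbb E_0\big[\phi(\lambda y_i(x^*))\mid\mathcal T\big]\in[-1,1].$$
Since $\prod_i(1+\eta_i)\ge1-\sum_i|\eta_i|$, the distance between the two transcript laws satisfies
$$\mathrm{TV}(x^*)=\mathbb E_0\Big(1-\prod_i(1+\eta_i)\Big)_+\le\sum_{i=1}^n\mathbb E_0|\eta_i|.\tag{6}$$

**Cancellation.** An unused seed has $\eta_i=0$. For a used seed, let $H$ be the affine hull of the at most $R$ points $x$ at which it was evaluated. Suppose that $x^*$ is at Euclidean distance $\rho>0$ from $H$. Let $x^\circ$ be the nearest point of $H$, and put $u=(x^*-x^\circ)/\rho$.

Moving $(\xi_0,\xi)$ in the direction $\mathbf e=(-u\cdot x^\circ,u)$ changes $y(x)$ at the rate $u\cdot(x-x^\circ)$. This rate is $0$ on $H$ and $\rho$ at $x^*$. Hence $\mathbf e$ is parallel to $S_i$, and
$$\phi(\lambda y(x^*))=(\lambda\rho)^{-2N}\,\partial_{\mathbf e}^{2N}\,\Phi(\lambda y(x^*)).$$

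The prior density is $\frac12\mathbf 1\{|\xi_0|\le1\}\psi(\xi)$. If $|y(x^*)|\le1/2$ and $\xi$ is in the support of $\psi$, then $|\xi_0|\le3/4$. The indicator therefore creates no boundary terms. Integrate by parts $2N$ times along the lines in $S_i$ with direction $\mathbf e$. Using $|\Phi|\le1$ and (4), we get
$$|\eta_i|\le\min\{1,(\lambda\rho)^{-2N}G_i\},\qquad G_i=\mathbb E_0\big[(\Gamma/\psi)(\xi^{(i)})\mid\mathcal T\big],\tag{7}$$
where $\xi^{(i)}$ is the vector $\xi$ of seed $i$. The variable $G_i$ does not depend on $x^*$, and $\mathbb E_0G_i\le(16N^3)^{2N}$.

**Averaging over the hidden point.** Let $x^*$ be uniform on $[-1,1]^N$. Under $P_0$, it is independent of $\mathcal T$. Since $\dim H\le R-1$, the points of the cube within distance $z$ of $H$ lie in a box with $R-1$ sides of length $2\sqrt N$ and $k$ sides of length $2z$. Thus
$$\mathbb P(\rho\le z\mid\mathcal T)\le N^{(R-1)/2}z^k.$$
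Put $z_0=G_i^{1/(2N)}/\lambda$. From (7) and $k\le N$,
$$\mathbb E\big[|\eta_i|\mid\mathcal T\big]\le\int_0^1\mathbb P\big(\rho\le z_0t^{-1/(2N)}\mid\mathcal T\big)\,dt\le2N^{(R-1)/2}z_0^k.$$
Jensen's inequality gives $\mathbb E_0z_0^k\le(16N^3/\lambda)^k$. Substituting in (6),
$$\mathbb E\,\mathrm{TV}(x^*)\le2n\,N^{(R-1)/2}\big(144N^3\sqrt\varepsilon\big)^k.\tag{8}$$
By (5), a successful value estimator has $\mathrm{TV}(x^*)\ge1/2$ for every $x^*$. This proves the stated bound.

**Root actions.** Under $P_{x^*}$, the value of choosing $x$ is
$$\frac58+\frac18\int\mathbb E_0|z+W|\,\phi(\lambda z)\,dz,\qquad W=\xi\cdot(x-x^*).$$
If the first coordinates satisfy $|x_1-x_1^*|\ge1/10$, then $W$ has density at most $10/w$. The second derivative of $z\mapsto\mathbb E_0|z+W|$ is then at most $20/w$. Two integrations by parts bound the integral by $\mathcal O(\lambda^{-3})$, which is less than $\varepsilon$ for small $\varepsilon$.

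By (5), an $\varepsilon$-optimal root action must therefore locate $x_1^*$ within $1/10$. Under $P_0$, this happens with probability at most $1/10$. Success with probability $3/4$ again forces the left side of (8) to be at least $1/2$.

Finally, these returns are quadratics with bounded coefficients. After multiplication by a constant independent of $\varepsilon$, they belong to any given class $\mathcal H_\beta$. ∎

**Proof of Corollary 1.** For the upper bound, truncate at $D=\mathcal O(\log(1/\varepsilon))$ and apply Theorem 1 with the quadratic surrogate. We have $\log|\bar A|=\mathcal O(\log(D/\varepsilon))$, so $q$ and $\Lambda$ are polylogarithmic in $1/\varepsilon$. The cost is $\mathcal O(q\Lambda^D\varepsilon^{-2})=\varepsilon^{-\mathcal O(\log\log(1/\varepsilon))}$.

For the lower bound, take the largest $D$ with $\gamma^{D-1}\ge\sqrt\varepsilon$. Use the systems above, with reward $f$ at step $D$ and zero at all other steps. Estimating the discounted value within $\varepsilon$ estimates their undiscounted value within $\sqrt\varepsilon$. Apply Theorem 4 at that accuracy, with $N=\Theta(\log(1/\varepsilon))$. ∎

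**Proof of Remark 2.** In these classes there is a constant $C$ such that $f+C\|a_t\|_2^2$ is convex in $a_t$, for each $t$. Expectations and suprema preserve this property, so $Q(h,a)+C\|a\|_2^2$ is convex in $a$.

Take a grid of mesh $\eta$ that includes the boundary of $A$. Every action is a convex combination of the corners of its grid cube. By Jensen's inequality, the best corner loses at most $Cm\eta^2$. Hence $0\le V^\star-\bar V(\emptyset)\le DCm\eta^2$, and a grid with $|\bar A|=\mathcal O(\varepsilon^{-m/2})$ suffices.

Run Algorithm 1 with $f_j=f$ and with the actions included in the labels. Every seed is then applied to a single state-action pair. Lemma 1 still holds, because its proof makes no assumption on the dependence between actions. The number of leaves is at most $|\bar A|^D\Lambda^D4^L=\widetilde{\mathcal O}(\varepsilon^{-2-mD/2})$. ∎
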